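# ERROR RATE AND OPTIMAL BLOCK LENGTH FOR THE BLOCKWISE BOOTSTRAPPED EMPIRICAL PROCESS UNDER GEOMETRIC β-MIXING

Claude

*Autonomous unpublished manuscript*

We determine, up to powers of $\log n$, how accurately the blockwise bootstrap approximates the law of the $p$-dimensional empirical process of a stationary, geometrically $\beta$-mixing sequence with continuous marginals. The error is measured by the Prokhorov distance for the sup-norm. Almost surely, and simultaneously for all block lengths $l\le n/2$, it is of order $b(l)+(l/n)^{1/2}$, where $b(l)$ is the distance between two Gaussian processes.

If the observations are overlapping $p$-tuples from a scalar series, $p\ge2$, then $b(l)$ is of order $l^{-1/2}$. The best block length is then of order $n^{1/2}$, the best error is of order $n^{-1/4}$, and no data-driven block length does better. Tapering the blocks improves the best error to $n^{-1/3}$. The rates familiar from variance estimation are attained under a nondegeneracy condition, which such observations never satisfy.

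*Key words and phrases.* Block length, bootstrap, empirical process, Gaussian coupling, Prokhorov distance, tapering, vectorized observations.

## 1. Introduction

The blockwise bootstrap of Künsch (1989) estimates sampling distributions for a stationary sequence without using a model. A result for the empirical process covers many statistics at once. Bühlmann (1994) proved almost-sure weak convergence of the bootstrapped empirical process of $p$-dimensional strong-mixing observations for block lengths $l\to\infty$, $l=O(n^{1/2-\varepsilon})$. Related consistency theorems are due to Naik-Nimbalkar and Rajarshi (1994), Bühlmann (1995), Radulović (1996) and Peligrad (1998).

These theorems do not say how large the error is, or which $l$ makes it smallest. Such questions have been answered for individual statistics. For the variance of a mean, the best block length is of order $n^{1/3}$ and the error is of order $n^{-1/3}$ [Künsch (1989)]. With tapered blocks the orders are $n^{1/5}$ and $n^{-2/5}$ [Paparoditis and Politis (2001)]. See also Hall, Horowitz and Jing (1995) for smooth functions of means, Kuffner, Lee and Young (2017) for quantiles, and Nordman and Lahiri (2014) for data-driven rules.

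To our knowledge, no matching upper and lower bounds have been published for the process itself. One obstacle is the accuracy of the available Gaussian approximations. The strong approximation of Dedecker, Merlevède and Rio (2014) for $\beta$-mixing vectors, which is uniform in the sample size, gives at best $n^{-1/6}$ up to logarithms. Chang, Chen and Wu (2024) obtain $n^{-1/9}$ for probabilities of high-dimensional rectangles under geometric strong mixing. Both are larger than the smallest error of the bootstrap.

This paper finds the order of that error for every geometrically $\beta$-mixing sequence with continuous marginals, in every dimension and for all $l\le n/2$. The bounds hold simultaneously in $l$, so they apply to every data-driven choice.

The answer changes in the situation which motivated Bühlmann's multivariate theorem. Statistics such as GM-estimates in autoregression depend on a finite-dimensional marginal of the series. They are bootstrapped by treating overlapping tuples as new, *vectorized* observations. The one-dimensional marginals of their empirical distribution agree up to $1/n$. Each resampled block violates this constraint at its two ends, and the violations add up to a noise of order $l^{-1/2}$ which the original process does not have. We show that this noise and a term $(l/n)^{1/2}$ account for the whole error. The best block length is therefore of order $n^{1/2}$, just outside the range of Bühlmann's theorem. The customary order $n^{1/3}$ gives only $n^{-1/6}$.

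Our mixing assumption is stronger than Bühlmann's, and we do not optimize logarithms. The lower bounds concern the law of the whole process; a particular statistic may be approximated more accurately.

## 2. Preliminaries and results

Throughout, we assume the following.

**(A)** $\{\mathbf X_i\}_{i\in\mathbb Z}$ is stationary in $\mathbb R^p$, its one-dimensional marginal distribution functions $F^{(j)}$ are continuous, and $\beta(h)\le C_0e^{-c_0h}$ for some $C_0,c_0>0$.

Here $\beta(h)$ is the total variation distance between the joint law of $(\{\mathbf X_i\}_{i\le0},\{\mathbf X_i\}_{i\ge h})$ and the product of its marginals. As in Bühlmann (1994), we pass to $Y_i^{(j)}=F^{(j)}(X_i^{(j)})$, which does not affect sup-norms. Let $G$ be the distribution function of $\mathbf Y_i$ and
$$W_n(\mathbf t)=n^{-1/2}\sum_{i=1}^n\big(1_{[\mathbf Y_i\le\mathbf t]}-G(\mathbf t)\big),\qquad \mathbf t\in[0,1]^p .$$
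For bounded measurable $g$, put $\gamma_g(h)=\operatorname{Cov}(g(\mathbf Y_0),g(\mathbf Y_h))$ and $\sigma^2(g)=\sum_{h\in\mathbb Z}\gamma_g(h)$.

A block carries weights $w_j=\omega(j/(l+1))$ for $1\le j\le l$, and $w_j=0$ otherwise. For *plain* blocks, $\omega\equiv1$. For *tapered* blocks, $\omega$ is a fixed continuous, piecewise $C^2$ function on $[0,1]$, positive on $(0,1)$, with $\omega(0)=\omega(1)=0$. For a sequence $a$, let $\|a\|$ be its $\ell^2$-norm and $(\partial a)_j=a_j-a_{j-1}$. The ratio
$$\rho_l=\|\partial w\|/\|w\|$$
equals $(2/l)^{1/2}$ for plain blocks and is of exact order $l^{-1}$ for tapered blocks.

Let $k=\lfloor n/l\rfloor$, and let $S_1,\dots,S_k$ be i.i.d. uniform on $\{0,\dots,n-l\}$, independent of the data. Define
$$B_i(\mathbf t)=\|w\|^{-1}\sum_jw_j\big(1_{[\mathbf Y_{i+j}\le\mathbf t]}-G(\mathbf t)\big),\qquad W^*_{n,l}=k^{-1/2}\sum_{r=1}^k\big(B_{S_r}-E^*B_{S_r}\big),$$
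where $P^*$ and $E^*$ are conditional on the data. The function $G$ cancels. For plain blocks and $n=kl$, this is the process studied by Bühlmann (1994).

For two processes, let $\pi(\xi,\zeta)$ be the infimum of all $\varepsilon$ for which their laws have a coupling with
$$P[\|\xi-\zeta\|_\infty>\varepsilon]\le\varepsilon .$$
This is the coupling form of the Prokhorov distance. Laws are taken on the cadlag space with the $\sigma$-field generated by evaluations. That space is standard Borel, so couplings can be glued and $\pi$ satisfies the triangle inequality. The error of the bootstrap is
$$\Delta_n(l)=\pi(W^*_{n,l},W_n),$$
computed from the conditional law of $W^*_{n,l}$ and the unconditional law of $W_n$.

Let $W$ be the centered Gaussian process with covariance $\sum_h\operatorname{Cov}(1_{[\mathbf Y_0\le\mathbf s]},1_{[\mathbf Y_h\le\mathbf t]})$. Let $W^{(l)}$ be the centered Gaussian process with the covariance of $B_0$. Both have continuous versions (see Lemma 5). The *bias*
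$$b(l)=\pi(W^{(l)},W)$$
is nonrandom and does not depend on $n$.

**THEOREM 1.** *Assume* (A), *and let the blocks be plain or tapered. There is $c=c(p)$ such that, almost surely, for all large $n$ and all $1\le l\le n/2$,*
$$|\Delta_n(l)-b(l)|\le \frac{b(l)}{\log n}+(\log n)^c\,(l/n)^{1/2},\tag{1}$$
$$\Delta_n(l)\ge(\log n)^{-10}(l/n)^{1/2}.\tag{2}$$
*Consequently, $\Delta_n(l)$ is of order $b(l)+(l/n)^{1/2}$ up to powers of $\log n$, uniformly in $l$.*

**THEOREM 2.** *Under the conditions of Theorem 1 there are $C,c_1>0$ such that the following hold.*

(a) *For all $l$, $b(l)\le C\rho_l(\log 2l)^{p+1}$.*

(b) *If $p\ge2$ and $\mathbf X_i=(X_i,\dots,X_{i-p+1})'$ for a scalar series $\{X_i\}$, then $b(l)\ge c_1\rho_l$ for all $l$.*

(c) *Suppose that, for some $C_1$ and all bounded measurable $g$,*
$$\sum_hh^2|\gamma_g(h)|\le C_1\sigma^2(g).\tag{N}$$
*Then $b(l)\le C\rho_l^2(\log2l)^{1/2}$. Suppose in addition that $\sum_h|h|^\nu\gamma_g(h)\ne0$ for some $g=1_{[\,\cdot\,\le\mathbf t]}$, where $\nu=1$ for plain and $\nu=2$ for tapered blocks. Then $b(l)\ge c_1\rho_l^2$ for all $l$ beyond some $l_0$.*

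**COROLLARY 1.** *Assume* (A). *Almost surely, the orders in the following table are exact up to powers of $\log n$. "Vectorized" refers to Theorem 2(b), with $1\le l\le n/2$. "Nondegenerate" refers to both assumptions of Theorem 2(c), with $l_0<l\le n/2$.*

| Observations | Blocks | $\Delta_n(l)$ | Best $l$ | $\min_l\Delta_n(l)$ |
|---|---|---|---|---|
| vectorized | plain | $l^{-1/2}+(l/n)^{1/2}$ | $n^{1/2}$ | $n^{-1/4}$ |
| vectorized | tapered | $l^{-1}+(l/n)^{1/2}$ | $n^{1/3}$ | $n^{-1/3}$ |
| nondegenerate | plain | $l^{-1}+(l/n)^{1/2}$ | $n^{1/3}$ | $n^{-1/3}$ |
| nondegenerate | tapered | $l^{-2}+(l/n)^{1/2}$ | $n^{1/5}$ | $n^{-2/5}$ |

PROOF. Insert Theorem 2 into Theorem 1 and balance the two terms. □

REMARK. Condition (N) holds for a stationary Markov chain whose transition operator $\mathsf P$ has norm $r<1$ on the centered square-integrable functions. Indeed, $|\gamma_g(h)|\le r^{|h|}\gamma_g(0)$. For centered $g$ and $f=(I-\mathsf P)^{-1}g$ we also have
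$$\sigma^2(g)=\|f\|_2^2-\|\mathsf Pf\|_2^2\ge\frac{1-r}{1+r}\gamma_g(0).$$
Consider a Gaussian AR(1) series with coefficient in $(0,1)$. It satisfies (A) [Mokkadem (1988)] and (N), and its threshold indicators are positively correlated. Its one-dimensional empirical process thus falls under the last two rows. Its two-dimensional empirical process, from which the GM-estimate is computed, falls under the first two.

Sections 3 and 4 prove (1), and Section 5 proves (2). Section 6 proves Theorem 2 and gives an application to confidence bands.

## 3. Gaussian couplings in finite dimension

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm of a matrix and $\preceq$ for the positive semidefinite order. Let $\mathcal E\subset\mathbb R^D$ be a finite set containing the standard basis, with $|e|\le\theta$ for $e\in\mathcal E$. Put $\|x\|_{\mathcal E}=\max_{e\in\mathcal E}|\langle e,x\rangle|$, and let $\pi_{\mathcal E}$ be the corresponding Prokhorov distance. In this section $C$ denotes an absolute constant.

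The first lemma combines the local method of Stein (1972) with Gaussian interpolation and Hermite expansions. These were used for transport distances by Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). To avoid powers of $D$, we leave on the test function the derivative in the direction of *smallest* variance and integrate all others by parts.

Let $\Sigma,Q\succeq0$, $\lambda>0$ and $\Lambda=\Sigma+Q+\lambda I$. For $a=0,1,\dots$, let $\Pi_a$ be the spectral projection of $\Lambda$ for $[4^a\lambda,4^{a+1}\lambda)$. Given finitely many pairs of random vectors $(U_i,N_i)$ with $EU_i=0$, put
$$Z=\sum_iU_i,\qquad T=\tfrac12\sum_i(U_iN_i'+N_iU_i').$$

**LEMMA 1.** *Let $R\ge3$, $K\ge1$ and $q=6\log R$. Assume that the number of pairs, $\#\mathcal E$, $K$, $1/\lambda$, $\operatorname{tr}\Lambda$ and all $|U_i|,|N_i|$ are at most $R$. Assume that the law of each $(U_i,Z-N_i)$ is within total variation $R^{-5}$ of the product of its marginals. Assume finally that, outside an event of probability $R^{-5}$:*

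(i) *$|U_i|^2,|N_i|^2\le\lambda/q$ for all $i$;*

(ii) *$\sum_iU_iU_i'\preceq K\Lambda$ and $\sum_iN_iN_i'\preceq K\Lambda$;*

(iii) *$|(T-\Sigma)u|\le K\lambda^{1/2}|\Lambda^{1/2}u|$ for all $u=\Pi_ae$, $a\ge0$, $e\in\mathcal E$.*

*Then, for $\Gamma\sim\mathcal N(0,\Sigma)$,*
$$\pi_{\mathcal E}(Z,\Gamma)\le CK\theta(\log R)^{5/2}\lambda^{1/2}+C(\log R)^{1/2}\max_{e\in\mathcal E}(e'Qe)^{1/2}.$$

PROOF. *Step 1: interpolation.* Let $A$ be a nonempty closed set and $d(x)$ the $\|\cdot\|_{\mathcal E}$-distance from $x$ to $A$. For almost every $x$ we have $|\langle\nabla d(x),y\rangle|\le\|y\|_{\mathcal E}$ for all $y$. Put $\eta=\theta\lambda^{1/2}$. Choose a nonincreasing $C^1$ function $f$ equal to 1 on $(-\infty,0]$ and to 0 on $[\eta,\infty)$, with $|f'|\le2/\eta$.

Let $\delta(t)$ be a decreasing $C^1$ function, to be chosen in Step 3, and let $\xi$ be an independent standard Gaussian vector. For $0\le t\le1$, define
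$$h_t(x)=f(d(x)-\delta(t)),\qquad C_t=(1-t)\Sigma+Q+\lambda I,$$
$$\varphi_t(x)=Eh_t(x+C_t^{1/2}\xi),\qquad\psi(t)=E\varphi_t(\sqrt tZ).$$
The function $\varphi_t$ is entire, with $|\nabla\varphi_t|\le2\lambda^{-1/2}$ and $\|\nabla^2\varphi_t\|\le2/\lambda$. Moreover,
$$C_t\succeq\lambda I,\qquad C_t\succeq\kappa_t\Lambda,\quad\text{where }\kappa_t=\max(1-t,R^{-2}).\tag{3}$$
Put $D_t=|f'(d(\sqrt tZ+C_t^{1/2}\xi)-\delta(t))|$. Differentiation gives
$$\psi'(t)=\delta'(t)ED_t+\tfrac12E\big[t^{-1/2}\langle\nabla\varphi_t(\sqrt tZ),Z\rangle-\langle\nabla^2\varphi_t(\sqrt tZ),\Sigma\rangle\big].$$
Replace the expression in brackets by
$$\Theta_t=t^{-1/2}\sum_i\big\langle\nabla\varphi_t(\sqrt tZ)-\nabla\varphi_t(\sqrt t(Z-N_i)),U_i\big\rangle-\langle\nabla^2\varphi_t(\sqrt tZ),\Sigma\rangle .$$
By the total variation assumption and $EU_i=0$, this changes the expectation by at most $Ct^{-1/2}R^{-2}$. Since $|\Theta_t|\le Ct^{-1/2}R^{5/2}$, the exceptional event contributes at most the same amount.

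Now fix values of $(U_i,N_i)$ satisfying (i)–(iii). Taylor expansion at $\sqrt tZ$ gives
$$\Theta_t=\langle\nabla^2\varphi_t,T-\Sigma\rangle+\sum_{r\ge2}\frac{(-\sqrt t)^{r-1}}{r!}\Big\langle\nabla^{r+1}\varphi_t,\sum_iU_i\otimes N_i^{\otimes r}\Big\rangle.\tag{4}$$

*Step 2: integration by parts.* For a tensor $\mathsf T$ of order $r+1$, let $\mathsf T[e]$ be obtained by contracting its first factor with $e$ and applying $C_t^{-1/2}$ to the other factors. Let $H_r$ be the Hermite tensor of order $r$. Gaussian integration by parts yields
$$\langle\nabla^{r+1}\varphi_t(x),\mathsf T\rangle=E\langle\nabla h_t(x+C_t^{1/2}\xi),V_{\mathsf T}\rangle,\qquad\langle e,V_{\mathsf T}\rangle=\langle H_r(\xi),\mathsf T[e]\rangle.$$
By hypercontractivity [Janson (1997), Theorem 5.10],
$$\|\langle e,V_{\mathsf T}\rangle\|_{L^q}\le q^{r/2}(r!)^{1/2}|\mathsf T[e]|.\tag{5}$$
Because $\nabla^{r+1}\varphi_t$ is symmetric, we may permute the factors of $\mathsf T$ before using this formula.

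Write $s_a=2^a\lambda^{1/2}$. At most $3\log R$ of the $\Pi_a$ are nonzero. By the definition of $\Pi_a$ and by (3),
$$|\Lambda^{1/2}\Pi_ae|\le2\theta s_a,\qquad|C_t^{-1/2}\Pi_{\ge a}y|\le\kappa_t^{-1/2}s_a^{-1}|y|.\tag{6}$$

In the first term of (4), replace $T-\Sigma$ by
$$\mathsf T=\sum_a\Pi_a(T-\Sigma)(\Pi_a+2\Pi_{>a}),$$
which has the same symmetric part. By (iii) and (6), $|\mathsf T[e]|\le CK\eta\kappa_t^{-1/2}\log R$.

For $r\ge2$, split according to the smallest spectral level and the first factor at which it occurs:
$$I^{\otimes(r+1)}=\sum_a\sum_{j=0}^r\Pi_{>a}^{\otimes j}\otimes\Pi_a\otimes\Pi_{\ge a}^{\otimes(r-j)}.$$
In each resulting tensor $\mathsf T$, move the factor carrying $\Pi_a$ to the front. Then
$$\mathsf T[e]=\sum_ic_i\,z_{i1}\otimes\dots\otimes z_{ir}.$$
Here $c_i$ is $\langle\Pi_ae,U_i\rangle$ or $\langle\Pi_ae,N_i\rangle$. Each $z_{ij}$ is the image of $U_i$ or $N_i$ under $C_t^{-1/2}\Pi_{>a}$ or $C_t^{-1/2}\Pi_{\ge a}$. These choices do not depend on $i$. From (i), (ii), (3) and (6),
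$$\sum_ic_i^2\le4K\theta^2s_a^2,\qquad\Big\|\sum_iz_{i1}z_{i1}'\Big\|\le\frac K{\kappa_t},\qquad|z_{i2}|^2\le\frac{\lambda}{q\kappa_ts_a^2},\qquad|z_{ij}|^2\le\frac1q .$$

Let $\mathsf G_j$ be the Gram matrix of $(z_{ij})_i$, and let $\circ$ denote the entrywise product. Then $|\mathsf T[e]|^2=c'(\mathsf G_1\circ\dots\circ\mathsf G_r)c$. Schur's inequality states that $\|\mathsf G\circ\mathsf H\|\le\|\mathsf G\|\max_i\mathsf H_{ii}$ for positive semidefinite matrices. Hence
$$|\mathsf T[e]|\le2K\eta\kappa_t^{-1}q^{-(r-1)/2}.$$

We now apply (5) and sum over $a$, $j$ and $r$, using $\sum_r(r+1)(r!)^{-1/2}<\infty$. This gives a random vector $V=V(\xi)$ such that
$$\Theta_t\le E_\xi\big[D_t\|V\|_{\mathcal E}\big],\qquad\max_e\|\langle e,V\rangle\|_{L^q}\le v_t:=CK\eta(\log R)^{3/2}/\kappa_t .$$

*Step 3: conclusion.* Choose $\delta'(t)=-2v_t$ and $\delta(1)=(q\max_ee'(Q+\lambda I)e)^{1/2}$. We have $D_t\le2/\eta$ and
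$$E_\xi(\|V\|_{\mathcal E}-4v_t)_+\le R\,4^{1-q}v_t\le C\eta R^{-2}.$$
It follows that $\psi'(t)\le Ct^{-1/2}R^{-2}$, so $\psi(1)\le\psi(0)+CR^{-2}$. An $\mathcal N(0,Q+\lambda I)$ vector has $\mathcal E$-norm exceeding $\delta(1)$ with probability at most $2R^{-2}$. Therefore
$$P[Z\in A]\le P\big[d(\Gamma)\le\delta(0)+\delta(1)+\eta\big]+CR^{-2}.$$
Since $A$ is arbitrary, the theorem of Strassen (1965) gives a coupling in which $\|Z-\Gamma\|_{\mathcal E}$ exceeds $\delta(0)+\delta(1)+\eta$ with probability at most $CR^{-2}$. Finally, $\int_0^1\kappa_t^{-1}dt=1+2\log R$ and $R^{-2}\le\eta$. □

The next lemma will let us bound the cost of a nearly singular covariance by the bias itself.

**LEMMA 2.** *Let $\Gamma\sim\mathcal N(0,\Sigma)$ and $\tilde\Gamma\sim\mathcal N(0,\tilde\Sigma)$, and suppose that $\varepsilon=\pi_{\mathcal E}(\tilde\Gamma,\Gamma)<1/8$. There is $Q\succeq0$ with*
$$\tilde\Sigma\preceq256\,\Sigma+Q,\qquad\max_{e\in\mathcal E}e'Qe\le16\varepsilon^2 .$$

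PROOF. Put $\mathsf M=\tilde\Sigma-256\Sigma$ and $\mathcal Q=\{Q:Q\succeq0,\ Q\succeq\mathsf M\}$. The infimum of $\max_ee'Qe$ over $\mathcal Q$ is attained, because $\mathcal E$ contains a basis. By the minimax theorem it equals $\max_A\inf_{Q\in\mathcal Q}\operatorname{tr}(AQ)$, where $A$ runs over convex combinations of the matrices $ee'$. Mixing in an arbitrarily small part of the uniform combination, we see that it suffices to bound the infimum for invertible $A$.

For such $A$, take $Q=A^{-1/2}(A^{1/2}\mathsf MA^{1/2})_+A^{-1/2}\in\mathcal Q$. Let $\Pi$ project onto the positive eigenspaces of $A^{1/2}\mathsf MA^{1/2}$, and put $F=\Pi A^{1/2}$. Then $|Fx|\le\|x\|_{\mathcal E}$ and
$$0\le\operatorname{tr}(AQ)=s^2-256E|F\Gamma|^2,\qquad s^2:=E|F\tilde\Gamma|^2 .$$
Suppose that $s>0$. Markov's inequality gives $P[|F\Gamma|\ge s/4]\le1/16$. The Paley–Zygmund inequality, with $E|F\tilde\Gamma|^4\le3s^4$, gives $P[|F\tilde\Gamma|\ge s/2]\ge3/16$. Since $\varepsilon<1/8$, this forces $s\le4\varepsilon$. □

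## 4. Approximation of the empirical process and of its bootstrap

From now on $n$ is large, $L=\log n$ and $m=\lceil L^2\rceil$. Constants $C$ may depend on $\omega$ and on the law of the sequence, but not on $n$ or $l$. Exponents $c$ depend only on $p$.

A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This property is preserved under polynomially many intersections. Note that $\beta(m)$ is negligible.

**LEMMA 3.** *Let $\{\zeta_j\}$ be a real stationary sequence with absolutely summable covariances $\gamma(h)$, and put $\sigma^2=\sum_h\gamma(h)$. For finitely supported $a$,*
$$\operatorname{Var}\Big(\sum_ja_j\zeta_j\Big)=\|a\|^2\sigma^2-\tfrac12\sum_h\gamma(h)\|a-a_{\cdot+h}\|^2.\tag{7}$$
*This variance is at most $\|a\|^2\sum_h|\gamma(h)|$, and it differs from $\|a\|^2\sigma^2$ by at most $\|\partial a\|^2\sum_hh^2|\gamma(h)|$. Moreover, if $|g|\le2$ and $\gamma_g(0)\le\delta\le4$, then*
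$$\sum_hh^2|\gamma_g(h)|\le C,\qquad\sum_h|\gamma_g(h)|\le C\delta\log(8/\delta).\tag{8}$$

PROOF. Use $\sum_ja_ja_{j+h}=\|a\|^2-\frac12\|a-a_{\cdot+h}\|^2$ and $\|a-a_{\cdot+h}\|\le|h|\,\|\partial a\|$. For (8), use $|\gamma_g(h)|\le\min(\delta,C\beta(|h|))$. □

A family of integer intervals has *overlap* at most $\chi$ if each member is at distance less than $m$ from at most $\chi$ members, including itself.

**LEMMA 4.** *Let $I_i$ be at most $2n$ intervals with overlap at most $\chi$. Let $\zeta_i$ be a function of $\{\mathbf Y_j\}_{j\in I_i}$.*

(a) *If the $\zeta_i$ are Euclidean vectors with $|\zeta_i|\le z$ and $\sum E|\zeta_i|^2\le v$, then w.o.p.*
$$\Big|\sum_i(\zeta_i-E\zeta_i)\Big|\le C\chi(Lv^{1/2}+L^2z).$$

(b) *If the $\zeta_i$ are positive semidefinite matrices of dimension at most $n^c$, with $\|\zeta_i\|\le z$ and $\|\sum E\zeta_i\|\le\mu$, then w.o.p. $\|\sum_i\zeta_i\|\le C\chi(\mu+L^2z)$.*

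PROOF. Greedy coloring splits the family into at most $\chi$ classes of intervals at mutual distance at least $m$. Within a class, the joint law of the $\zeta_i$ is within total variation $2n\beta(m)$ of the product law.

For independent summands, the norm in (a) exceeds $x$ with probability at most $2\exp\{-x^2/(2v+4zx)\}$ [Pinelis (1994)]. The norm in (b), in dimension $D$, exceeds $x\ge e^2\mu$ with probability at most $De^{-x/z}$ [Tropp (2012)]. Apply these inequalities to each class. □

In particular, let $v_j$ be a centered vector-valued function of $\mathbf Y_j$ with $|v_j|\le2$. For nonrandom $a$,
$$\Big|\sum_{j=1}^na_jv_j\Big|\le CL^4\|a\|\quad\text{w.o.p.}\tag{9}$$

We need two facts about the resampling. First, given $S_r$, the number of other resampled blocks within distance $m$ of the $r$th block is binomial with mean at most $8m$. Hence
$$\text{the intervals }[S_r+1,S_r+l]\text{ have overlap at most }L^3\text{ w.o.p.}\tag{10}$$
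Second, if an event holds w.o.p. under the joint law of the data and the $S_r$, then w.o.p. its complement has negligible $P^*$-probability. This follows from Markov's inequality.

Choose $J$ with $n\le2^J<2n$. For a process $x$, let $x^\circ(\mathbf t)$ be its value at the point obtained by rounding $\mathbf t$ down to the grid of mesh $2^{-J}$.

**LEMMA 5.** *If $x$ is any of $W_n$, $W^*_{n,l}$, $W$ and $W^{(l)}$, then $\|x-x^\circ\|_\infty\le L^cn^{-1/2}$ w.o.p.*

PROOF. Rounding changes an orthant by a subset of the union of $p$ slabs of the form $\{i2^{-J}<y^{(j)}\le(i+1)2^{-J}\}$. Each slab has probability at most $1/n$. By Lemma 4(a), w.o.p. each contains at most $CL^4$ observations. This proves the claim for $W_n$. By (10), $W^*_{n,l}$ is w.o.p. a combination of the $1_{[\mathbf Y_j\le\,\cdot\,]}$ with coefficients bounded by $CL^3n^{-1/2}$, so the claim holds for it too.

By Lemma 3, the increments of $W$ and $W^{(l)}$ over a distance $\delta\le1$ have variance at most $C\delta\log(8/\delta)$. Dudley's entropy bound gives continuous versions, with expected oscillation at most $CLn^{-1/2}$ on each grid cell. Gaussian concentration and a union bound finish the proof [see Ledoux and Talagrand (1991) for both tools]. □

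We represent the grid values through dyadic boxes, a device familiar from discrepancy theory [e.g., Matoušek, Nikolov and Talwar (2020)]. Consider all products $H$ of $p$ intervals $(i2^{-j},(i+1)2^{-j}]\subset(0,1]$, with levels $0\le j\le J$ which may differ between coordinates. There are $D\le(4n)^p$ such boxes, and each point lies in $(J+1)^p$ of them. Put
$$v_j=(J+1)^{-p/2}\big(1_{[\mathbf Y_j\in H]}-P[\mathbf Y_0\in H]\big)_H\in\mathbb R^D,$$
so that $|v_j|\le2$.

A grid orthant is a disjoint union of at most $(J+1)^p$ boxes. Hence there are vectors $e_{\mathbf t}$ with
$$\langle e_{\mathbf t},v_j\rangle=1_{[\mathbf Y_j\le\mathbf t]}-G(\mathbf t),\qquad|e_{\mathbf t}|\le\theta:=(J+1)^p .$$
Let $\mathcal E$ consist of the $e_{\mathbf t}$ and the standard basis. A box is a signed sum of $2^p$ orthants. So, for $J\ge3$, we have $\|x\|_{\mathcal E}=\max_{\mathbf t}|\langle e_{\mathbf t},x\rangle|$ on the span of the possible values of $v_j$.

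Put
$$\mathbf B_i=\|w\|^{-1}\sum_jw_jv_{i+j},\qquad\Sigma_l=\operatorname{Cov}(\mathbf B_0),\qquad\Sigma=\sum_hEv_0v_h'.$$
The Gaussian vectors $\Gamma_l\sim\mathcal N(0,\Sigma_l)$ and $\Gamma\sim\mathcal N(0,\Sigma)$ lie in that span and represent $W^{(l)}$ and $W$ on the grid. Together with Lemma 3, this gives
$$\pi_{\mathcal E}(\Gamma_l,\Gamma)\le b(l),\qquad\|\Sigma_l-\Sigma\|\le C\rho_l^2,\qquad\max_{e\in\mathcal E}e'(\Sigma+\Sigma_l)e\le C.\tag{11}$$
By Lemma 5, a coupling on the grid extends to the processes at an additional cost $CL^cn^{-1/2}$. We shall apply Lemma 1 with $R=n^{p+2}$. Its polynomial size restrictions are then immediate in both applications.

**LEMMA 6.** *Let $n^{-1}\le s^2\le9$ and $\lambda=L^{16}s^2$. Let $I_i\subset[1,n]$ be at most $2n$ intervals with overlap at most $L^3$. Suppose that each of $U_i$ and $N_i$ has the form $\sum_{j\in I_i}a_jv_j$ with nonrandom $a$, $\|a\|\le s$. Let $\Lambda\succeq\lambda I$ be nonrandom, with $\sum_iE(U_iU_i'+N_iN_i')\preceq C\Lambda$. Then, for each fixed $u$, w.o.p.*
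$$\max_i(|U_i|\vee|N_i|)\le CL^4s,\qquad\sum_i(U_iU_i'+N_iN_i')\preceq CL^3\Lambda,$$
$$|(T-ET)u|\le C\lambda^{1/2}|\Lambda^{1/2}u|.$$

PROOF. The first bound is (9). Set a pair $(U_i,N_i)$ equal to zero if it violates that bound. This changes nothing w.o.p., and it changes $ET$ negligibly.

For the second bound, apply Lemma 4(b) to $\Lambda^{-1/2}(U_iU_i'+N_iN_i')\Lambda^{-1/2}$, with $\mu=C$ and $z=CL^{-8}$.

For the third, apply Lemma 4(a) to $\frac12(U_iN_i'+N_iU_i')u$, with $z=CL^8s^2|u|$ and $v=CL^8s^2|\Lambda^{1/2}u|^2$. The resulting bound is $CL^8s|\Lambda^{1/2}u|+CL^{13}s^2|u|$. Conclude by using
$$\lambda|u|\le\lambda^{1/2}|\Lambda^{1/2}u|.\tag{12}$$
□

**LEMMA 7.** *With overwhelming probability, $\pi(W^*_{n,l},W^{(l)})\le L^c(l/n)^{1/2}$ for all $l\le n/2$.*

PROOF. Fix $l$, and condition first on starting points satisfying (10). Apply Lemma 6 to $U_r^\circ=N_r^\circ=k^{-1/2}\mathbf B_{S_r}$, with $s^2=1/k$ and $\Lambda=\Sigma_l+\lambda I$. Whatever the starting points are, $T^\circ=\sum_rU_r^\circ U_r^{\circ\prime}$ has expectation $\Sigma_l$.

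It remains to center the blocks. Put $\bar{\mathbf B}=E^*\mathbf B_{S_1}$, $\tilde{\mathbf B}=k^{-1}\sum_r\mathbf B_{S_r}$ and $U_r=N_r=k^{-1/2}(\mathbf B_{S_r}-\bar{\mathbf B})$. As combinations of the $v_j$, the vectors $\bar{\mathbf B}$ and $\tilde{\mathbf B}$ have coefficient sequences with squared norms at most $4/k$ and $L^3/k$. By (9), w.o.p. $|\bar{\mathbf B}|\le CL^4k^{-1/2}$ and
$$\|T-T^\circ\|=\|\bar{\mathbf B}\bar{\mathbf B}'-\bar{\mathbf B}\tilde{\mathbf B}'-\tilde{\mathbf B}\bar{\mathbf B}'\|\le CL^{10}/k\le\lambda .$$

By (12), conditions (i)–(iii) of Lemma 1 therefore hold w.o.p. under the joint law, with target covariance $\Sigma_l$, $Q=0$ and $K=CL^3$. Hence, w.o.p., they fail with $P^*$-probability at most $R^{-5}$. Under $P^*$ the $U_r$ are independent and centered, so Lemma 1 applies. Lemma 5 and a union bound over $l$ complete the proof. □

**LEMMA 8.** *For all $l\le n/2$,*
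$$\pi(W_n,W)\le b(l)/L+L^c(l/n)^{1/2}.$$

PROOF. Put $M=l\lceil L^5\rceil$. We may assume $M\le n$, since otherwise the bound is trivial. There is $Q_0\succeq0$ with
$$\Sigma_l\preceq256\Sigma+Q_0,\qquad\max_ee'Q_0e\le Cb(l)^2.\tag{13}$$
If $b(l)<1/8$, this follows from Lemma 2 and (11). Otherwise take $Q_0=\Sigma_l$. In both cases $\operatorname{tr}Q_0\le CD$.

We split the sample with a smooth partition of unity. Let $\tau_i(j)=(1-|j/M-i|)_+$ and $\bar w=w/\sum_jw_j$, and let $a^{(i)}=\tau_i*\bar w$ be their convolution. The $a^{(i)}$ are nonnegative, sum to 1, and are supported in $((i-1)M,(i+2)M)$. Put
$$U_i=n^{-1/2}\sum_{j=1}^na^{(i)}_jv_j,\qquad N_i=\sum_{|i'-i|\le3}U_{i'},$$
retaining the at most $4n/M$ indices for which the support of $a^{(i)}$ meets $[1,n]$. Then $Z=\sum U_i$ represents $W_n$ on the grid.

The observations in $U_i$ are at distance at least $M\ge m$ from those in $Z-N_i$. Hence the law of $(U_i,Z-N_i)$ is within $3\beta(m)$ of the product law. It follows that $ET-\operatorname{Cov}(Z)$ is negligible. By Lemma 3,
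$$\|ET-\Sigma\|\le C/n.\tag{14}$$

For all but at most six indices, the support of $a^{(i)}$ is contained in $[1,n]$. For such an index,
$$U_i=n^{-1/2}\sum_j\tau_i(j)y_j,\qquad y_j=\sum_{j'}\bar w_{j'}v_{j+j'}=\frac{\|w\|}{\sum w_{j'}}\mathbf B_j .$$
Let $|u|=1$. The stationary sequence $\langle u,y_j\rangle$ has long-run variance $u'\Sigma u$ and variance at most $Cu'\Sigma_lu/l$. Its covariance at a lag $|h|>l$ is bounded by $C\beta(|h|-l)$. We have $\|\tau_i\|^2\le M$ and $\|\partial\tau_i\|^2=2/M$. Splitting the sum over lags at $l+m$, Lemma 3 gives
$$\operatorname{Var}\langle u,U_i\rangle\le\frac Mnu'\Sigma u+C\frac{(l+m)^3}{lMn}u'\Sigma_lu+\text{a negligible term}.$$
For each remaining index, $\operatorname{Cov}(U_i)\preceq C(M/n)I$.

Now $(l+m)^3/(lM^2)\le CL^{-4}$ and $\sum N_iN_i'\preceq49\sum U_iU_i'$. Take $s^2=9M/n$ and $\lambda=L^{16}s^2$. Summing over $i$ and using (13), we obtain
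$$\sum_iE(U_iU_i'+N_iN_i')\preceq C\Lambda,\qquad\Lambda=\Sigma+L^{-4}Q_0+\lambda I .$$
The intervals carrying the pairs $(U_i,N_i)$ have bounded overlap. Lemma 6, (12) and (14) thus verify the conditions of Lemma 1, with $Q=L^{-4}Q_0$ and $K=CL^3$. Therefore
$$\pi_{\mathcal E}(Z,\Gamma)\le L^c(l/n)^{1/2}+CL^{-3/2}b(l),$$
and Lemma 5 finishes the proof. □

By the triangle inequality,
$$|\Delta_n(l)-b(l)|\le\pi(W^*_{n,l},W^{(l)})+\pi(W_n,W).$$
Lemmas 7 and 8 and the Borel–Cantelli lemma now prove (1).

## 5. Lower bound for the error

Neighboring blocks are almost equal, so the bootstrapped process stays close to a subspace of dimension about $n/l$. We show that the empirical process cannot stay that close to any such subspace.

For an integer $N$, let $g_i$ be the indicator of $\{(i-1)/N<y^{(1)}\le i/N\}$. Let $\mathsf Dx\in\mathbb R^N$ be the vector of increments of $x(\cdot,1,\dots,1)$ over these $N$ intervals. Then
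$$|\mathsf Dx|\le2N^{1/2}\|x\|_\infty.\tag{15}$$

**LEMMA 9.** *For all sufficiently large $N$ and all $n$,*
$$\operatorname{tr}\operatorname{Cov}(\mathsf DW_n)\ge\tfrac12,\qquad\sum_i\sigma^2(g_i)\ge\tfrac12,\qquad\|\operatorname{Cov}(\mathsf DW_n)\|\le\frac{C\log N}N .$$

PROOF. The sum $\sum_i\gamma_{g_i}(h)$ equals the probability that $Y^{(1)}_0$ and $Y^{(1)}_h$ lie in the same interval, minus $1/N$. For $h\ne0$ it is therefore at least $-\min(1/N,\beta(|h|))$. Hence the first two quantities are at least
$$1-N^{-1}-2\sum_{h\ge1}\min(N^{-1},\beta(h)),$$
which tends to 1. If $|u|=1$, the function $\sum u_ig_i$ is bounded by 1 and has variance at most $1/N$. The third bound follows from Lemma 3. □

PROOF OF (2). Take $N=\lceil L^{19}n/l\rceil$ and $h=\lceil L^{-17}l\rceil$. Write $[i]=h\lfloor i/h\rfloor$. Let $\mathcal V\subset\mathbb R^N$ be the span of the vectors $\mathsf DB_{[i]}$, $0\le i\le n-l$. Then $\dim\mathcal V\le2L^{17}n/l$.

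For both kinds of blocks, $\|w-w_{\cdot+j}\|^2\le C\|w\|^2j/l$ when $0\le j\le l$. Since $i-[i]\le L^{-17}l$, (9) shows that w.o.p., for all $i$ and $l$,
$$|\mathsf DB_i-\mathsf DB_{[i]}|^2\le CL^{-9}.$$
Fix data with this property. Replacing each $B_{S_r}$ by $B_{[S_r]}$, also in the centering, moves $\mathsf DW^*_{n,l}$ into $\mathcal V$. The displacement is a normalized sum of centered i.i.d. vectors under $P^*$, so its second moment is at most $CL^{-9}$. Thus
$$P^*\big[\operatorname{dist}(\mathsf DW^*_{n,l},\mathcal V)\ge\tfrac18\big]\le CL^{-9}.\tag{16}$$

Keep $\mathcal V$ fixed, and let $\xi$ have the unconditional law of $\mathsf DW_n$. By Lemma 9,
$$E\operatorname{dist}^2(\xi,\mathcal V)\ge\tfrac12-C\dim\mathcal V\,\frac{\log N}N\ge\tfrac14 .$$
Also $|\xi|\le2n^{1/2}$ always, and $|\xi|\le CL^4$ w.o.p. by (9). It follows that
$$P\big[\operatorname{dist}(\xi,\mathcal V)\ge\tfrac14\big]\ge C^{-1}L^{-8}.\tag{17}$$

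Suppose that $\Delta_n(l)<(16N^{1/2})^{-1}$. By (15), the probability in (17) then exceeds that in (16) by at most $(16N^{1/2})^{-1}\le L^{-9}$. This is impossible for large $n$. Hence $\Delta_n(l)\ge(16N^{1/2})^{-1}\ge L^{-10}(l/n)^{1/2}$, and the Borel–Cantelli lemma gives (2). □

Relations (1) and (2) imply $b(l)\le2(1+L^{c+10})\Delta_n(l)$. This proves the last assertion of Theorem 1.

## 6. The bias and confidence bands

PROOF OF THEOREM 2. For the upper bounds we may assume that $l$ is large. Since $b(l)$ does not depend on $n$, we are free to choose the grid.

(a) Take $n=l^3$, and let $\varepsilon=\|\Sigma_l-\Sigma\|\le C\rho_l^2$. Add an independent $\mathcal N(0,\varepsilon I)$ vector to $\Gamma_l$, and an independent $\mathcal N(0,\Sigma_l-\Sigma+\varepsilon I)$ vector to $\Gamma$. The two sums have the same law. Both added vectors have covariance at most $2\varepsilon I$, so their $\mathcal E$-norms are at most $C\theta\rho_lL^{1/2}$ outside an event of probability $1/n$. By Lemma 5,
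$$b(l)\le C\rho_lL^{p+1/2}+CL^cl^{-3/2},$$
which proves (a).

(b) By Lemma 9 there is an interval $I$ such that $g(\mathbf y)=1_{[y^{(1)}\in I]}$ has $\sigma^2(g)>0$. Let $F(x)$ be the increment of the first marginal of $x$ over $I$, minus the increment of its second marginal over $I$. Then $|F(x)|\le4\|x\|_\infty$. Because $Y_j^{(2)}=Y_{j-1}^{(1)}$, the $j$th observation contributes $g(\mathbf Y_j)-g(\mathbf Y_{j-1})$ to $F$. This sequence has long-run variance zero, so $F(W)=0$ almost surely.

On the other hand, summation by parts shows that $F(W^{(l)})$ is centered Gaussian with variance
$$s_l^2=\|w\|^{-2}\operatorname{Var}\Big(\sum_j(\partial w)_jg(\mathbf Y_j)\Big).$$
For plain blocks, $s_l^2/\rho_l^2=\gamma_g(0)-\gamma_g(l)\to\gamma_g(0)>0$. For tapered blocks, $\|\partial w\|^2$ is of order $1/l$ and $\|\partial\partial w\|^2=O(l^{-2})$. Lemma 3 then gives $s_l^2/\rho_l^2\to\sigma^2(g)>0$.

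Also $s_l>0$ for each fixed $l$. Indeed, the spectral density of $g(\mathbf Y_j)$ is positive near 0, and a nonzero trigonometric polynomial has only finitely many zeros in a period. Thus $\inf_ls_l/\rho_l>0$. Since $P[|F(W^{(l)})|>s_l/2]>1/2$, we conclude that
$$b(l)\ge\min(s_l/8,1/2)\ge c_1\rho_l .$$

(c) Take $n=l^5$. By (N) and Lemma 3, $|u'(\Sigma_l-\Sigma)u|\le C\rho_l^2u'\Sigma u$ for all $u$. Hence $\Sigma_l=\Sigma^{1/2}(I+A)\Sigma^{1/2}$ for a symmetric matrix $A$ with $\|A\|\le C\rho_l^2<1$. Use one standard Gaussian vector $\xi$ to define
$$\Gamma=\Sigma^{1/2}\xi,\qquad\Gamma_l=\Sigma^{1/2}(I+A)^{1/2}\xi .$$
Their difference has covariance at most $C\rho_l^4\Sigma$. By (11) and Lemma 5, $b(l)\le C\rho_l^2L^{1/2}+CL^cl^{-5/2}$. This proves the upper bound.

For the lower bound, the ratio $\|w-w_{\cdot+h}\|^2/\|\partial w\|^2$ is at most $h^2$ and tends to $|h|^\nu$. By (7) and dominated convergence,
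$$\rho_l^{-2}\big(\operatorname{Var}W^{(l)}(\mathbf t)-\operatorname{Var}W(\mathbf t)\big)\to-\tfrac12\sum_h|h|^\nu\gamma_g(h)\ne0 .$$
These variances are bounded, and $E\cos\zeta=\exp(-\frac12\operatorname{Var}\zeta)$ for a centered Gaussian variable $\zeta$. The lower bound therefore follows from
$$|E\cos W^{(l)}(\mathbf t)-E\cos W(\mathbf t)|\le3b(l).$$
□

We close with the Kolmogorov–Smirnov band for the $p$-dimensional distribution function. The block length may be chosen from the data.

**COROLLARY 2.** *Assume the conditions of Theorem 1, and fix $0<\alpha<1$. Let $\hat l$ be any function of the data with values in a nonrandom set $\mathcal L_n\subset\{1,\dots,\lfloor n/2\rfloor\}$. Let $q^*$ be the $(1-\alpha)$-quantile of $\|W^*_{n,\hat l}\|_\infty$ under $P^*$. Then*
$$\big|P[\|W_n\|_\infty\le q^*]-(1-\alpha)\big|=O(\delta_n),\qquad\delta_n=\max_{l\in\mathcal L_n}\big\{b(l)+(\log n)^c(l/n)^{1/2}\big\}.$$

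PROOF. We may assume that $\delta_n$ is small. The function $\Phi(x)=P[\|W\|_\infty\le x]$ is positive and log-concave on $(0,\infty)$, because $W$ is a continuous centered Gaussian process. It is therefore Lipschitz on $[x_0,\infty)$ for every $x_0>0$. By Lemma 9, $\Phi(0)=0$, so we can fix $x_0>0$ with $\Phi(2x_0)<(1-\alpha)/2$.

By Lemma 8, the distribution function of $\|W_n\|_\infty$ differs from $\Phi$ by at most $C\delta_n$ on $[2x_0,\infty)$. By Lemma 7, the same holds w.o.p. for the conditional distribution function of $\|W^*_{n,\hat l}\|_\infty$. Choose nonrandom $x_\pm$ with $\Phi(x_\pm)=1-\alpha\pm2C\delta_n$. Then $x_-\le q^*\le x_+$ w.o.p., and the assertion follows. □

For example, under (A) alone, tapered blocks of length of order $n^{1/3}$ give a coverage error $O(n^{-1/3}(\log n)^c)$ in every dimension. This is an upper bound only; we do not claim that it is attained for this particular statistic.
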